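# Triangular Jacobians Can Understate Dependence: Sharp Thresholds for Causal Discovery with Bounded Densities

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Jacobian of a triangular monotonic increasing (TMI) map has zeros where the data have conditional independencies, so under faithfulness the sparsest variable order identifies the Markov equivalence class (MEC). In practice, zeros are found by thresholding the mean absolute Jacobian. We determine, up to dimension-free constants, how small this statistic can be when a conditional dependence has $L^1$ strength $\lambda$. We assume a uniform base and smooth densities on the cube whose pairwise conditionals are bounded above and below. A single entry can be arbitrarily small, and its least value is of order $\lambda^{1+1/s}$ when $s\ge1$ derivatives are bounded. For the larger of the two entries obtained by exchanging the pair of variables, the corresponding rates are $\lambda/\log(1/\lambda)$ and $\lambda\log\log(1/\lambda)/\log(1/\lambda)$. These two rates give the accuracy that any method based only on mean absolute Jacobians needs in the worst case. Without derivative bounds, any fixed threshold or entrywise $\ell_1$ penalty can be steered to the graph of an arbitrary order. As part of the proof, we show that the constant in Ornstein's non-inequality for the planar mixed derivative grows as $\log N/\log\log N$ on trigonometric polynomials of degree $N$.

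## 1 Introduction

Order-based causal discovery attaches a directed acyclic graph (DAG) to each ordering of the variables and returns the one with fewest edges (Raskutti and Uhler, 2018). Xi et al. (2023) observed that a generative model can supply these graphs. For an order $\pi$, the TMI map $T^\pi$ from the data to the uniform distribution has components

$$T^\pi_k(x)=F\big(x_k\mid x_j : j\text{ precedes }k\text{ in }\pi\big), \tag{1}$$

where $F$ denotes a conditional CDF. The support of its Jacobian is the graph attached to $\pi$.

A fitted Jacobian is rarely exactly zero. Xi et al. therefore threshold its mean absolute value, and they find that wrong orders can look sparser than the true one. They ask how TMI maps behave as conditional independence tests, and whether sparsity should be imposed by thresholds or by $\ell_1$ penalties. Either approach needs strong dependence to produce large Jacobian entries. We determine how far this is true.

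Throughout, densities are smooth and positive on $[0,1]^d$. For distinct $k,l$ and $S\subseteq[d]\setminus\{k,l\}$, define

$$m(k,l\mid S)=\mathbb E\left|\frac{\partial F}{\partial x_l}(X_k\mid X_l,X_S)\right|, \tag{2}$$

$$\delta(k,l\mid S)=\mathbb E\iint\big|p(x_k,x_l\mid X_S)-p(x_k\mid X_S)\,p(x_l\mid X_S)\big|\,dx_k\,dx_l. \tag{3}$$

The first quantity is the $(k,l)$ entry of the mean absolute Jacobian in any order where the predecessors of $k$ are $S\cup\{l\}$. Exchanging $k$ and $l$ in that order gives the *mirror entry* $m(l,k\mid S)$. The second quantity is the strength of the dependence that both entries are meant to detect.

For $\kappa\ge2$ and an integer $s\ge0$, let $\mathcal P_s(\kappa)$ contain the distributions, in any dimension, such that:

- every pairwise conditional density $p(x_k,x_l\mid x_S)$ takes values in $[1/\kappa,\kappa]$;
- its partial derivatives in $(x_k,x_l)$ of orders $1,\dots,s$ are at most $\kappa$ in absolute value.

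Taking infima over $\mathcal P_s(\kappa)$ and over triples with $\delta(k,l\mid S)\ge\lambda$, put

$$a_s(\lambda)=\inf m(k,l\mid S),\qquad b_s(\lambda)=\inf\max\{m(k,l\mid S),\,m(l,k\mid S)\}.$$

**Theorem 1.1.** *Fix $\kappa\ge2$ and $s\ge0$. For all sufficiently small $\lambda>0$, the following hold up to positive factors depending only on $s$ and $\kappa$. Each rate is already attained, as an infimum, with two variables.*

| | One entry, $a_s(\lambda)$ | Entry and mirror, $b_s(\lambda)$ |
|---|---|---|
| $s=0$ | $0$ | $\dfrac{\lambda}{\log(1/\lambda)}$ |
| $s\ge1$ | $\lambda^{1+1/s}$ | $\dfrac{\lambda\,\log\log(1/\lambda)}{\log(1/\lambda)}$ |

The first column is the largest threshold that is safe when each order is judged by its own Jacobian. The second column shows that consulting the mirror entry removes the polynomial loss, but leaves a logarithmic one. No method that sees only approximate mean absolute Jacobians can do better, even with all $d!$ orders available (Corollary 3.1). When $s=0$, the failure extends from missed edges to the selected order itself (Theorem 3.2).

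### 1.1 Related Works

**Penalties and Thresholds in Causal Discovery** The $\ell_1$ penalty can select the wrong MEC in linear Gaussian models (Ng et al., 2024), while concave penalties are consistent when tuned to the distribution at hand (Deng et al., 2024). Two familiar causes of failure are near-unfaithfulness (Uhler et al., 2013) and the scale of the variables (Reisach et al., 2021). The failure in Theorem 3.2 has neither cause, since the marginals and all conditional mutual informations stay fixed. Its construction hides dependence at fine scales, an idea that appears in Kimeldorf and Sampson (1978) and Shah and Peters (2020).

**Derivatives as Measures of Dependence** Exact zeros of triangular maps were studied by Spantini et al. (2018). Such maps are used for structure learning by Akbari et al. (2023) and Blørstad et al. (2026). The closest quantitative result is that of Baptista et al. (2021), who bound conditional mutual information by a score built from second derivatives of the log-density, under a log-Sobolev assumption. We know of no earlier sharp comparison between dependence and the off-diagonal first derivatives of the map.

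**Ornstein's Non-Inequality** Ornstein (1962) proved that $\|D_{uv}\|_1$ is not bounded by any constant times $\|D_{uu}\|_1+\|D_{vv}\|_1$; see also Conti et al. (2005). This is the source of the logarithms in Theorem 1.1. For trigonometric polynomials of degree $N$, singular integral estimates bound the ratio by $O(\log N)$. The best lower bound we know of is $(\log N)^\phi$ with $\phi<1$, obtained with Riesz products by Kazaniecki and Wojciechowski (2024). Theorem 3.3 improves both bounds so that they match.

Our example also uses Riesz products, and one step in its analysis is a special case of an inequality of Latała (2014). The upper bound uses the fact that an integrable vector field is nearly parallel at most scales. Related ideas appear in De Philippis and Rindler (2016) and Ayoush et al. (2021).

## 2 Triangular Maps and Copulas

An entry and its mirror are second derivatives of a single function. Fix $P\in\mathcal P_s(\kappa)$, a triple $(k,l\mid S)$ and a value $x_S=z$. Write $x=x_l$ and $y=x_k$, and suppress the conditioning on $z$. Let $m_z,m'_z,\delta_z$ be the conditional versions of $m(k,l\mid S)$, $m(l,k\mid S)$ and $\delta(k,l\mid S)$. Averaging them over $z$ returns the original quantities.

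Set $u=F(x)$ and $v=F(y)$. Let $H(u,v)$ be the copula of the pair, and put $D=H-uv$. Then $F(y\mid x)=H_u$ and $F(x\mid y)=H_v$, so

$$\partial_xF(y\mid x)=p(x)D_{uu},\qquad \partial_yF(x\mid y)=p(y)D_{vv},\qquad \frac{p(x,y)}{p(x)p(y)}=1+D_{uv}. \tag{4}$$

Since $du\,dv=p(x)p(y)\,dx\,dy$ and $p(x),p(y)\le\kappa\le\kappa^2p(x,y)$, we obtain

$$\delta_z=\|D_{uv}\|_1,\qquad \|D_{uu}\|_1\le\kappa^2m_z,\qquad \|D_{vv}\|_1\le\kappa^2m'_z. \tag{5}$$

If $s\ge1$, then (4) also bounds $|\nabla D_{uv}|$ in terms of $\kappa$.

The function $D$ vanishes on the boundary of the unit square. Odd reflection in each variable therefore extends it to a function of period 2 with Lipschitz gradient. The second derivatives of the extension are reflections of those of $D$. In particular, $D_{uv}$ is reflected evenly and remains Lipschitz.

### 2.1 Graphical Models and Strong Faithfulness

We call $P$ *$\lambda$-faithful* to a DAG $\mathcal G$ if it is Markov to $\mathcal G$ and $\delta(k,l\mid S)\ge\lambda$ whenever $k$ and $l$ are d-connected given $S$.

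For an order $\pi$, let $\bar J^\pi_{kl}=\mathbb E|\partial_lT^\pi_k(X)|$, with rows and columns indexed by variables. Let $\mathcal G_\pi$ have the edge $l\to k$ when $l\ne k$ and $\bar J^\pi_{kl}>0$. By smoothness and positivity, $m(k,l\mid S)=0$ exactly when $\delta(k,l\mid S)=0$.

We use three standard facts (Raskutti and Uhler, 2018; Xi et al., 2023).

1. $P$ is Markov to $\mathcal G_\pi$.
2. If $P$ is Markov to a DAG with topological order $\pi$, then that DAG contains $\mathcal G_\pi$.
3. If $P$ is faithful to $\mathcal G$, then every $\mathcal G_\pi$ with the least number of edges is Markov equivalent to $\mathcal G$.

## 3 Thresholded TMI Models and Causal Discovery

Suppose that every entry (2) is estimated with error at most $t>0$. The *one-entry rule* keeps an edge when its estimated entry exceeds $t$. The *two-entry rule* keeps it when the estimate of either the entry or its mirror exceeds $t$. Each rule then returns a sparsest graph over all orders.

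**Corollary 3.1.** *Fix $s$ and $\kappa\ge2$. Let $d\ge2$, let $\lambda$ be sufficiently small, and consider the distributions in $\mathcal P_s(\kappa)$ that are $\lambda$-faithful to a DAG on $[d]$. There is a constant $C=C(s,\kappa)$ such that:*

*(a) The one-entry rule recovers the MEC if $2t<a_s(\lambda)$. If $t\ge Ca_s(\lambda)$, it can fail even when the estimates are exact.*

*(b) The two-entry rule recovers the MEC if $2t<b_s(\lambda)$. If $t\ge Cb_s(\lambda)$, no function of the estimates always recovers the MEC.*

*Proof.* A zero entry has a zero mirror, and both are estimated by at most $t$. An entry above $2t$ is estimated by more than $t$. Under its stated condition, each rule therefore computes $\mathcal G_\pi$ for every $\pi$, and fact 3 applies.

For the converses, take the bivariate examples for Theorem 1.1, which have uniform marginals, and append $d-2$ independent uniform variables. The result lies in $\mathcal P_s(\kappa)$ and is $\lambda$-faithful to a DAG with one edge. Its non-zero entries equal those of the pair. In (a), some order has no entry above $t$, so the rule returns the empty graph. In (b), no entry in any order exceeds $t$. The all-zero estimate is then admissible both for this distribution and for the uniform one. □

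Xi et al. divide each row by its $\ell_1$ norm before thresholding. Each diagonal entry equals $\mathbb E\int p(x_k\mid\cdot)^2dx_k\ge1$, so this step can only shrink the other entries. The failures in Corollary 3.1 thus persist after normalization.

We next consider the choice of order. Let $\rho:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\rho(x)\to0$ as $x\to0$ and $\rho(t)>0$ for some $t<1$. Score an order by

$$\sum_{l\ne k}\rho(\bar J^\pi_{kl}), \tag{6}$$

with or without row normalization. This includes edge counts at any threshold in $(0,1)$, all $\ell_q$ penalties with $q>0$, and their capped versions.

**Theorem 3.2.** *Let $Q$ be faithful to $\mathcal G$, with uniform marginals and a smooth positive density of period 1 in each coordinate. Fix a score (6) and an order $\sigma$. There is a distribution $P$ with the same univariate marginals, values of $\delta$, conditional mutual informations, and upper and lower bounds on conditional densities as $Q$, for which every minimizer $\pi$ of (6) has $\mathcal G_\pi=\mathcal G_\sigma$.*

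Such a $Q$ exists for every DAG (Section 6.2). If $\sigma$ reverses a topological order, then every minimizer reverses every edge of $\mathcal G$. If $\mathcal G$ is an outward star and $\sigma$ puts its centre last, then every minimizer has a complete graph $\mathcal G_\pi$.

*Proof.* For positive integers $N_1,\dots,N_d$, define $p(x)=q(N_1x_1,\dots,N_dx_d)$. Integrating out a coordinate covers a whole number of periods, so all marginal and conditional densities transform in the same way. Also $(N_kX_k \bmod 1)_k$ has law $Q$. This gives the stated invariances.

With $\theta_j=N_jx_j\bmod1$, the conditional CDFs are

$$F_P(x_k\mid x_S)=\frac{\lfloor N_kx_k\rfloor+F_Q(\theta_k\mid\theta_S)}{N_k}.$$

Hence, for every order and all $k,l$,

$$\bar J^\pi_{kl}(P)=\frac{N_l}{N_k}\,\bar J^\pi_{kl}(Q). \tag{7}$$

Take $N_k=N^i$ when $k$ is the $i$-th variable of $\sigma$, and let $N\to\infty$. The score of $\sigma$ tends to zero.

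Suppose that some node $k$ has a parent in $\mathcal G_\pi$ that follows it in $\sigma$, and let $l$ be the last such parent in $\sigma$. By (7), the $(k,l)$ entry tends to infinity, or to 1 after normalization. The score of $\pi$ then stays bounded away from zero.

For large $N$, every minimizer $\pi$ therefore has $\sigma$ as a topological order of $\mathcal G_\pi$. Facts 1 and 2 give $\mathcal G_\sigma\subseteq\mathcal G_\pi$. Then $\pi$ is a topological order of $\mathcal G_\sigma$, and the same facts give the reverse inclusion. □

Equation (7) leaves the product of an entry and its mirror unchanged, so this construction cannot hide both. By (5), hiding both requires a function whose mixed derivative is much larger than its pure second derivatives. The next result determines how rough such a function must be. Norms are taken on the torus $\mathbb T^2=\mathbb R^2/\mathbb Z^2$, and degree means degree in each variable.

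**Theorem 3.3.** *There is an absolute constant $C$ such that the following hold.*

*(a) For every integer $n\ge2$ and every $D\in W^{2,1}(\mathbb T^2)$ with $D_{uv}\in W^{1,1}(\mathbb T^2)$,*

$$\|D_{uv}\|_1\le Cn\big(\|D_{uu}\|_1+\|D_{vv}\|_1\big)+n^{-n/8}\|\nabla D_{uv}\|_1 .$$

*(b) For every sufficiently large $n$, there is a real trigonometric polynomial $D$ of degree at most $2n^{40n}$ with*

$$\|D_{uu}\|_1+\|D_{vv}\|_1\le C,\qquad \|D_{uv}\|_1\ge n/2,\qquad \|D_{uv}\|_\infty\le2^{40n+2}.$$

*Consequently, the best constant in $\|D_{uv}\|_1\le\Gamma_N(\|D_{uu}\|_1+\|D_{vv}\|_1)$ over trigonometric polynomials of degree at most $N$ satisfies $\Gamma_N\asymp\log N/\log\log N$.*

The proof is in Section 6.1, where we also deduce Theorem 1.1. For (a), we split the scales into $n$ blocks, each spanning a ratio $K$. The usual estimate charges $\log K$ to each block. Where the vector $(D_{uu},D_{vv})$ has a fixed direction, however, $D$ solves a constant-coefficient equation, and the charge drops to a constant. Changes of direction cause cancellation under averaging, and the total cancellation is bounded by the $L^1$ norm.

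The logarithmic loss is specific to mean absolute values. Let $r(k,l\mid S)$ be the root mean square of the derivative in (2).

**Proposition 3.4.** *On $\mathcal P_0(\kappa)$, we have $\delta(k,l\mid S)^2\le\kappa^3\,r(k,l\mid S)\,r(l,k\mid S)$.*

*Proof.* Parseval's identity for the reflected function gives $\int D_{uv}^2=\int D_{uu}D_{vv}$. Hence $\delta_z^2\le\|D_{uu}\|_2\|D_{vv}\|_2$. By (4),

$$\|D_{uu}\|_2^2=\iint(\partial_xF(y\mid x))^2\,\frac{p(y)}{p(x)}\,dx\,dy\le\kappa^3\,\mathbb E\big[(\partial_xF)^2\mid z\big],$$

and likewise for $D_{vv}$. Average over $z$ and apply the Cauchy–Schwarz inequality. □

## 4 Challenges and Discussion

Our results suggest two changes to Jacobian thresholding:

- Delete an edge only when its mirror entry is also small. An exhaustive search already computes the mirrors. For a single order, each mirror costs one more component fit.
- Use root mean squares in place of mean absolute values. Together with the first change, this makes the safe threshold linear in $\lambda$ on $\mathcal P_0(\kappa)$.

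**Estimating the Entries** Corollary 3.1 treats estimation error as deterministic. It gives the accuracy needed, but no sample complexity. Its impossibility statement concerns methods that use only the off-diagonal averages (2). It does not cover methods that use pointwise values or higher derivatives of the map.

**Other Models** We used the uniform base throughout, and the positive results use the bounds on conditional densities. We have not determined the sharp rates for unbounded supports or learned base distributions. Theorem 3.2 concerns penalties on the Jacobian of the exact map, and does not address penalties on the weights of a masking layer.

## 5 Worked Example

We illustrate the first column of Theorem 1.1 with an exact calculation. For $0<\varepsilon\le1/2$ and an integer $N\ge1$, let

$$p(x_1,x_2)=1+\varepsilon\cos(2\pi x_1)\cos(2\pi Nx_2). \tag{8}$$

Both marginals are uniform, and $\partial_1F(x_2\mid x_1)=-(\varepsilon/N)\sin(2\pi x_1)\sin(2\pi Nx_2)$. Integrating this and the analogous mirror expression gives

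$$\delta=4\varepsilon/\pi^2,\qquad m(2,1)=\delta/N,\qquad m(1,2)=N\delta. \tag{9}$$

| $N$ | Dependence $\delta$ | Entry in order $(1,2)$ | Entry in order $(2,1)$ |
|---|---|---|---|
| 1 | 0.203 | 0.203 | 0.203 |
| 5 | 0.203 | 0.041 | 1.013 |
| 25 | 0.203 | 0.008 | 5.066 |

Table 1: Values of (9) for $\varepsilon=1/2$.

At $N=5$, a threshold of $0.05$ already returns the empty graph. The mirror entry reveals the missed edge in every row where this happens.

## 6 Supplementary Material

### 6.1 Proofs

All functions below are real, and $C$ may change from line to line. We write

$$A=D_{uu},\qquad B=D_{vv},\qquad M=D_{uv},\qquad V=(A,B),$$

so that $\partial_uM=\partial_vA$ and $\partial_vM=\partial_uB$. For a square $I$, let $cI$ be the concentric square with $c$ times its side.

We use Bernstein's inequality: a trigonometric polynomial $f$ of degree $N$ satisfies $\|\partial_uf\|_q,\|\partial_vf\|_q\le2\pi N\|f\|_q$ for $q\in\{1,\infty\}$.

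#### 6.1.1 A Local Estimate

**Lemma 6.1.** *Let $D$ be smooth on $\mathbb R^2$, let $I$ be an axis-parallel square of side $r$, and let $\zeta$ be a unit vector. For every $w\in\mathbb R^2$ with $|w|\le r$,*

$$\int_I|M(\cdot+w)-M|\le C\int_{20I}\Big(|V|+r|\nabla(\zeta\cdot V)|+r^2|\nabla^2(\zeta\cdot V)|\Big), \tag{10}$$

*where $C$ is absolute.*

*Proof.* Rescale to $r=1$. Exchanging $u$ and $v$ if needed, assume $|\zeta_2|\ge|\zeta_1|$. Then $L:=\zeta\cdot V/\zeta_2=B-\mu A$ with $|\mu|\le1$.

Call a function *small* if its $L^1(10I)$ norm is at most an absolute constant times the integral on the right of (10). Convolving $A$, $\partial_uL$ or $\partial_u\partial_vL$ with a signed measure on $[-1,1]^2$ whose total variation is at most an absolute constant gives a small function.

*Case $\mu=a^2$ with $0\le a\le1$.* Let $e=(-a,1)$ and $W=M+aA$. Then $\partial_eW=\partial_uL$, so both $\partial_eW$ and $M-W$ are small.

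Fix a smooth probability density $\chi$ compactly supported in $(-1,1)$. Define $\mathcal Af(x)=\int\chi(t)f(x+te)\,dt$ and $Y=\mathcal A(M-aA)$. Integrating $\partial_eW$ along segments shows that $W-\mathcal AW$ is small. Hence so is

$$M-Y=(M-W)+(W-\mathcal AW)+2a\,\mathcal AA.$$

Moreover,

$$\partial_uY=\mathcal A(\partial_vA-a\,\partial_uA)=\mathcal A(\partial_eA)=-\int\chi'(t)A(\cdot+te)\,dt$$

is small.

Write $w=w_2e+(w_1+aw_2)(1,0)$. For the shift along $e$, replace $M$ by $W$. For the horizontal shift, replace $M$ by $Y$. Each replacement has a small error, and the replacing function has a small derivative in the direction of the shift. All points involved lie in $10I$, so (10) follows.

*Case $\mu=-b^2$ with $0<b\le1$.* Let $\chi$ now be a smooth radial probability density supported in the unit disc. Subtract from the fundamental solution of the Laplacian its convolution with $\chi$, and call the result $\Phi$. It is integrable and satisfies $\Delta\Phi=\delta_0-\chi$, where $\delta_0$ is the point mass at the origin. By the mean value property, it vanishes outside the disc.

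Set $\chi_b(u,v)=b^{-1}\chi(u/b,v)$, and define $\Phi_b$ in the same way. Then

$$(b^2\partial_u^2+\partial_v^2)\Phi_b=\delta_0-\chi_b,\qquad (b^2\partial_u^2+\partial_v^2)M=\partial_u\partial_vL.$$

With $Y=\chi_b*M$, it follows that

$$M-Y=\Phi_b*\partial_u\partial_vL,\qquad \partial_uY=(\partial_v\chi_b)*A,\qquad \partial_vY=\chi_b*\partial_uL-b^2(\partial_u\chi_b)*A .$$

The norms $\|\Phi_b\|_1$ and $\|\partial_v\chi_b\|_1$ do not depend on $b$, and $\|\partial_u\chi_b\|_1\le C/b$. All three functions are therefore small, which gives (10). □

#### 6.1.2 Proof of Theorem 3.3(a)

Let $K\ge100$ be an integer and put $r_j=K^{-j}$. Fix a smooth probability density $\varphi$ supported in the unit disc and positive on the closed disc of radius $1/2$. Put $\varphi_j=r_j^{-2}\varphi(\cdot/r_j)$. Viewing $D$ as a periodic function on $\mathbb R^2$, define

$$D_{n+1}=D,\qquad D_j=\varphi_j*D_{j+1}\quad(0\le j\le n),$$

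with corresponding derivatives $M_j$ and $V_j$. The norms $\|V_j\|_1$ are nondecreasing in $j$ and at most $\|V\|_1$. So the numbers

$$e_j=\|V_{j+2}\|_1-\|V_{j-1}\|_1\qquad(1\le j\le n-1)$$

are nonnegative and sum to at most $3\|V\|_1$.

Fix such a $j$, and tile the unit square by squares $I$ of side $r_j$. Apply Lemma 6.1 to $D_{j+1}$ on each $I$, with a unit vector $\zeta_I$ to be chosen. Average the shifts against $\varphi_j$, and move the derivatives onto $\varphi_{j+1}$ in $V_{j+1}=\varphi_{j+1}*V_{j+2}$. The enlarged squares have bounded overlap, so

$$\|M_{j+1}-M_j\|_1\le C\|V\|_1+CK^2\sum_I\int_{22I}|\zeta_I\cdot V_{j+2}|. \tag{11}$$

To choose $\zeta_I$, let $\omega=\varphi_{j-1}*\varphi_j*\varphi_{j+1}$, so that $V_{j-1}=\omega*V_{j+2}$. Define

$$f=\omega*|V_{j+2}|,\qquad g=f-|V_{j-1}|\ge0.$$

Then $\int f\le\|V\|_1$ and $\int g=e_j$.

For a point $x$, choose a unit vector $\theta$ with $\theta\cdot V_{j-1}(x)=|V_{j-1}(x)|$, and a unit vector $\zeta_x$ orthogonal to $\theta$. Every $\xi\in\mathbb R^2$ satisfies

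$$(\zeta_x\cdot\xi)^2=|\xi|^2-(\theta\cdot\xi)^2\le2|\xi|\,(|\xi|-\theta\cdot\xi).$$

The Cauchy–Schwarz inequality therefore gives

$$\int\omega(x-y)\,|\zeta_x\cdot V_{j+2}(y)|\,dy\le\sqrt{2f(x)g(x)}.$$

For $x\in I$ and $y\in22I$, we have $|x-y|\le17r_j$. The kernel $\varphi_j*\varphi_{j+1}$ is supported within distance $2r_j$ of the origin, and $19r_j\le r_{j-1}/2$. Hence $\omega(x-y)\ge C^{-1}r_{j-1}^{-2}$.

Choose $\zeta_I$ to minimize its integral in (11). Comparing it with $\zeta_x$ and averaging over $x\in I$, we find

$$\int_{22I}|\zeta_I\cdot V_{j+2}|\le CK^2\int_I\sqrt{fg}.$$

Summing over $I$ and applying Cauchy–Schwarz again turns (11) into

$$\|M_{j+1}-M_j\|_1\le C\|V\|_1+CK^4\sqrt{e_j\|V\|_1}.$$

Summing over $j$ yields $\|M_n-M_1\|_1\le C(n+K^4\sqrt n)\|V\|_1$.

It remains to treat the two ends. The function $M_1$ has mean zero, and its gradient consists of first derivatives of $V_1=\varphi_1*V_2$. Poincaré's inequality gives $\|M_1\|_1\le CK\|V\|_1$. Also $\|M-M_n\|_1\le K^{-n}\|\nabla M\|_1$. Taking $K=\max\{100,\lceil n^{1/8}\rceil\}$ proves (a). □

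#### 6.1.3 Proof of Theorem 3.3(b)

Let $n\ge4$. For $1\le j\le40n$, set

$$\epsilon_j=(-1)^{\lceil j/40\rceil},\qquad \theta_j=2\pi n^j(u+\epsilon_jv),\qquad R_j=\prod_{i\le j}(1+\cos\theta_i),$$

with $R_0=1$. Define

$$D=-\sum_{j=1}^{40n}\frac{R_{j-1}\cos\theta_j}{(2\pi n^j)^2}.$$

An integer relation $\sum_j\alpha_jn^j=0$ with all $|\alpha_j|\le2$ is trivial. Consequently, for one-variable trigonometric polynomials $h_j$ of degree at most 2,

$$\int\prod_jh_j(\theta_j)=\prod_j\int h_j(\theta_j). \tag{12}$$

In particular, $R_j\ge0$ and $\|R_j\|_1=1$. The degree of $R_j$ is at most $2n^j$.

Differentiate $D$ twice. By Bernstein's inequality, the terms in which a derivative falls on $R_{j-1}$ have total $L^1$ norm at most $4/n+4/n^2$ for each $j$. Since $R_{j-1}\cos\theta_j=R_j-R_{j-1}$, the following hold up to errors of $L^1$ norm at most 320:

$$D_{uu}\approx R_{40n}-1,\qquad D_{vv}\approx R_{40n}-1,\qquad D_{uv}\approx1+(-1)^nR_{40n}+2\sum_{i=1}^{n-1}(-1)^iR_{40i}.$$

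This bounds the pure derivatives.

For the mixed derivative, we show that the terms of the last sum overlap little. For $|t|\le1$,

$$\sqrt{1+t}=1+\frac t2-\frac{t^2}{2(1+\sqrt{1+t})^2}\le1+\frac t2-\frac{t^2}{12}.$$

With $t=\cos\theta_j$, the right side has mean $23/24$. By (12), for $i<i'$,

$$\int\sqrt{R_{40i}R_{40i'}}=\int R_{40i}\prod_{40i<j\le40i'}\sqrt{1+\cos\theta_j}\le(23/24)^{40(i'-i)}\le5^{-(i'-i)}.$$

Comparing the largest term of a sum with all the others shows that any real numbers satisfy

$$\Big|\sum_iz_i\Big|\ge\sum_i|z_i|-2\sum_{i<i'}\sqrt{|z_iz_{i'}|}.$$

It follows that

$$\Big\|\sum_{i=1}^{n-1}(-1)^iR_{40i}\Big\|_1\ge(n-1)\Big(1-2\sum_{h\ge1}5^{-h}\Big)=\frac{n-1}2 .$$

Thus $\|D_{uv}\|_1\ge n-323$, which is at least $n/2$ for large $n$. Finally, $R_{j-1}\cos\theta_j$ has degree at most $2n^j$ and supremum at most $2^{j-1}$. Bernstein's inequality gives $\|D_{uv}\|_\infty\le\sum_j4\cdot2^{j-1}\le2^{40n+2}$. This proves (b).

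For the lower bound on $\Gamma_N$, take the largest $n$ with $2n^{40n}\le N$. For the upper bound, use $\|\nabla D_{uv}\|_1\le4\pi N\|D_{uv}\|_1$ in (a), and take the least $n$ with $n^{n/8}\ge8\pi N$. Both choices have $n\asymp\log N/\log\log N$. □

#### 6.1.4 Proof of Theorem 1.1

Constants may now depend on $s$ and $\kappa$. We write $m,m',\delta$ for an entry, its mirror and the dependence, and use the notation of Section 2.

*Upper bound on $a_s$.* Use (8) with $\varepsilon=\pi^2\lambda/4$, so that $\delta=\lambda$ and $m(2,1)=\lambda/N$. For $s=0$, every $N$ is allowed, so $a_0(\lambda)=0$. For $s\ge1$, the density lies in $\mathcal P_s(\kappa)$ when $\varepsilon(2\pi N)^s\le\kappa$. This permits $N\asymp\lambda^{-1/s}$.

*Lower bound on $a_s$ for $s\ge1$.* Fix $z$ and let $g(x,y)=F(y\mid x)-F(y)$. Since $F(y)$ is an average of the values $F(y\mid x')$,

$$|g(x,y)|\le\int_0^1|\partial_xF(y\mid x')|\,dx'.$$

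Thus $\|g\|_1\le\kappa m_z$. We also have $\delta_z\le\kappa\|\partial_yg\|_1$ and $|\partial_y^{s+1}g|\le\kappa^2+\kappa$.

On $[0,1]$, the interpolation inequality

$$\|f'\|_1\le C\big(h^{-1}\|f\|_1+h^s\|f^{(s+1)}\|_1\big)$$

holds for $0<h\le1$ (Adams and Fournier, 2003, Chapter 5). Apply it in $y$, integrate over $x$, and average over $z$. This gives $\delta\le C(m/h+h^s)$. If $\delta\ge\lambda$, choosing $h^s=\lambda/(2C)$ shows that $m$ is at least a constant times $\lambda^{1+1/s}$.

*Upper bound on $b_s$.* Take $D$ from Theorem 3.3(b). By Fubini's theorem, we may translate it so that

$$\int_0^1|D_{uu}(u,0)|\,du\le\|D_{uu}\|_1,\qquad\int_0^1|D_{vv}(0,v)|\,dv\le\|D_{vv}\|_1 .$$

Let $\varepsilon=\lambda/\|D_{uv}\|_1\le2\lambda/n$, and put $p=1+\varepsilon D_{uv}$. By Bernstein's inequality, $p-1$ and its derivatives up to order $s$ are at most $1/2$ in absolute value provided that

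$$\lambda\,2^{40n+2}\,(4\pi n^{40n})^s\le1/2. \tag{13}$$

Then $p$ is a density in $\mathcal P_s(\kappa)$. Its marginals are uniform by periodicity, and $\delta=\lambda$. Moreover,

$$\partial_xF(y\mid x)=\varepsilon\big(D_{uu}(x,y)-D_{uu}(x,0)\big).$$

Since $p\le3/2$, we get $m\le3\varepsilon\|D_{uu}\|_1\le C\lambda/n$. The same argument gives $m'\le C\lambda/n$. Condition (13) permits $n\asymp\log(1/\lambda)$ when $s=0$, and $n\asymp\log(1/\lambda)/\log\log(1/\lambda)$ when $s\ge1$.

*Lower bound on $b_0$.* The weak-type Calderón–Zygmund inequality (Stein, 1970, Chapters II–III) states that every compactly supported $f\in W^{2,\infty}(\mathbb R^2)$ satisfies

$$|\{|f_{uv}|>t\}|\le C\|\Delta f\|_1/t\qquad(t>0).$$

Apply it to $f=\psi(\cdot/R)D$, where $D$ is the reflected function of Section 2 and $\psi$ is a smooth cutoff equal to 1 on $[-1,1]^2$. Terms containing a derivative of $\psi$ have $L^1$ norm $O(R)$. Divide by $R^2$, let $R\to\infty$, and use (5). On the unit square, this gives

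$$|\{|D_{uv}|>t\}|\le C(m_z+m'_z)/t .$$

The function $D_{uv}$ has mean zero and is at least $-1$. So for $0<h<1$,

$$\delta_z=2\int_0^1|\{D_{uv}<-t\}|\,dt\le2h+C(m_z+m'_z)\log(1/h).$$

Average over $z$ and take $h=\lambda/4$. If $\delta\ge\lambda$, then $m+m'\ge\lambda/(2C\log(4/\lambda))$.

*Lower bound on $b_s$ for $s\ge1$.* Apply Theorem 3.3(a) to the reflected function, rescaled to period 1. Use (5) and the bound on $\nabla D_{uv}$, and average over $z$. For every $n\ge2$, this yields

$$\delta\le Cn(m+m')+Cn^{-n/8}.$$

The least $n$ with $Cn^{-n/8}\le\lambda/2$ is of order $\log(1/\lambda)/\log\log(1/\lambda)$. If $\delta\ge\lambda$, then $m+m'\ge\lambda/(2Cn)$ for this $n$, which completes the proof. □

### 6.2 Periodic Faithful Distributions

We show that a distribution $Q$ as in Theorem 3.2 exists for every DAG. Take a faithful linear Gaussian distribution, which exists by Spirtes et al. (2000, Theorem 3.2), and map it to the open cube by its marginal CDFs. Its factors $q_0(x_k\mid x_{Pa(k)})$ are smooth and positive there.

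Replace each factor by $\psi_iq_0+1/i$, normalized in $x_k$. Here the $\psi_i$ are smooth, compactly supported cutoffs in the variables of that factor, increasing to 1. The new factors are smooth, positive and periodic, and they converge pointwise to the old ones. Their product is Markov to the DAG.

By Scheffé's lemma, the joint densities converge in $L^1$. Along a subsequence, all marginal densities therefore converge almost everywhere. Fatou's lemma shows that each of the finitely many positive values of $\delta$ stays positive far enough along this subsequence. Some member is thus faithful.

Finally, transform each coordinate by its marginal CDF. These maps are smooth diffeomorphisms of the circle, so they make the marginals uniform while preserving periodicity and faithfulness.
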